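# Two Cox models with the same mean survival times of the uncured

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two treatments with a cure fraction can be compared through the mean survival times of their uncured patients, computed from a separate Cox model in each group. We ask what follows if these conditional means agree over a range of covariate values. We allow arbitrary baselines with finite cure thresholds, and consider a covariate with a nonzero effect. The means agree on an interval if and only if the two coefficients have the same sign and one baseline is an explicit positive stable transform of the other. Unless the two models coincide, the uncured in the group with the larger absolute coefficient then have the strictly larger restricted mean, at every covariate value and every horizon below the threshold. Such distinct pairs exist for every ratio of coefficients in $(0,1)$, but not when both cumulative hazards are integrable. For coefficients of equal sign, agreement at $k$ points of a fixed interval, or to within $\delta$ on it, gives the same description up to errors of sharp order $k^{-1/2}$ and $\{\log(1/\delta)\}^{-1/2}$. Finally, among the mean, the quantiles and the trimmed means, known for all real covariate values, no single summary determines every Cox model, whereas any two do.

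## 1. Introduction

When some patients are cured, a comparison of two treatments has two parts: the chance of cure, and the survival of those who are not cured. For the second part, Dobler and Musta [4] proposed the mean survival time of the uncured. To adjust for covariates, they fit a logistic-Cox mixture cure model in each group and study the difference $m_z$ of the two conditional means at a covariate value $z$. They develop asymptotic and permutation inference for $m_z$, and apply it at several values of $z$.

At a single covariate value, equal means say little about two distributions. A Cox model, however, uses the same baseline at all covariate values. This leads to the question of the present paper: *if $m_z=0$ over a whole range of covariate values, do the uncured have the same survival in both groups? If not, is one of the treatments better?*

Group-specific Cox models have also been used for restricted means [3], and other comparisons in the presence of cure are studied in [1, 12]. These papers concern estimation and testing. We know of two special cases of our question. For equal regression coefficients, the answer is affirmative, by the argument that characterizes a distribution through the expectations of its sample extremes [2]. Without a finite cure threshold it is negative, because Weibull regressions with different shapes can have the same log-linear mean. We are not aware of a classification for unspecified baselines.

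Our results are as follows.

- We find all pairs of Cox models with finite thresholds whose means agree, and are not constant, on a segment of covariate values.
- Any two distinct such models are ordered. The survival time in the group with the weaker covariate effect is a mean-preserving spread of that in the other group.
- The mean curve gives a positive lower bound on the size of a nonzero coefficient, and no upper bound. It determines the model among baselines with integrable cumulative hazard, a class that includes those of [4].
- The classification holds approximately when the means agree at finitely many points or up to a tolerance. We find the sharp order of the error.
- Replacing the mean by a quantile or a trimmed mean does not remove the ambiguity. Adding a second summary does, under the conditions of Section 4.

Several ideas come from elsewhere. The mean curve is a Laplace transform, and our question leads to the equation $L_1(s)=L_2(s^\alpha)$. This equation also governs the identifiability of frailty models; see Elbers and Ridder [5], Hougaard [7] and Ridder [10]. Once the connection is made, Theorems 1 and 3(b) follow their reasoning. There, two latent structures produce one observable distribution. Here, two different observable distributions share a summary, and so we can ask how they are ordered. Our coupling uses a factorization of the exponential law from [11]. The proof of Theorem 4 uses the Blaschke product method of Newman's Müntz–Jackson theorem [9]. The iteration in the proof of Theorem 5 is familiar from positive approximation operators [8].

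Section 2 introduces the model and gives a toy example. Section 3 contains the classification and its consequences, and Section 4 treats other summary measures. A discussion follows in Section 5. All proofs are in Appendix A.

## 2. Model and notation

In group $i=1,2$, the survival time $T_i$ of an uncured subject with covariate $z\in\mathbb R^q$ has survival function
$$
S_{u,i}(t\mid z)=\exp\{-\Lambda_i(t)e^{\beta_i^Tz}\}.
$$
A *baseline* with threshold $\tau_0\in(0,\infty)$ is a nondecreasing, right-continuous function $\Lambda$ with $0<\Lambda<\infty$ on $(0,\tau_0)$ and $\Lambda=\infty$ on $[\tau_0,\infty)$. Each $\Lambda_i$ is a baseline, with threshold $\tau_{0,i}$. The distribution may have atoms and gaps. We write
$$
MST_{u,i,z}=\int_0^{\tau_{0,i}}S_{u,i}(t\mid z)\,dt,\qquad m_z=MST_{u,1,z}-MST_{u,2,z}.
$$
These quantities are defined for every $z\in\mathbb R^q$, whether or not $z$ occurs in the data. Censoring plays no role, since we ask what a summary retains of the distribution of $T_i$.

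Assumption (A1) of [4, Part II] requires in addition that $\Lambda_i$ be bounded, strictly increasing and continuously differentiable on $[0,\tau_{0,i})$. Boundedness puts an atom at the threshold. We do not impose (A1) unless stated.

### Reduction to one covariate

Consider a line $z=z_0+yv$, $y\in\mathbb R$. Absorb $e^{\beta_i^Tz_0}$ into $\Lambda_i$, and call $b_i=\beta_i^Tv$ the *slope* of group $i$. Then
$$
S_{u,i}(t\mid y)=\exp\{-\Lambda_i(t)e^{b_iy}\}.
$$
We write $m(y)$ for the difference of means and $\mathbb E_y$ for expectation at $y$. If both slopes vanish, $m$ is constant. Otherwise we may relabel the groups and reverse the line so that
$$
b_1>0,\qquad \alpha:=b_2/b_1\in[-1,1].\tag{1}
$$
Convention (1) applies whenever two groups are compared along a line.

For a baseline $\Lambda$, let $U$ be uniform on $(0,\tau_0)$ and put
$$
Q(x)=\tau_0\,\mathbb P\{\Lambda(U)\le x\}.
$$
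The map $\Lambda\mapsto dQ$ is a bijection between baselines and nonzero finite measures on $(0,\infty)$. At relative risk $s>0$, the right-continuous $p$-quantile of the survival time is $Q(-\log(1-p)/s)$. The survival time is therefore distributed as $Q(\xi/s)$, with $\xi$ standard exponential. Its mean is
$$
L(s)=\int_0^{\tau_0}e^{-s\Lambda(t)}\,dt=\int e^{-sx}\,dQ(x).\tag{2}
$$
The mean curve of a model with slope $b$ is $M(y)=L(e^{by})$. Auxiliary random variables are independent throughout.

### A stable transform of the baseline

For $0<\alpha\le1$, let $V$ be positive stable, with $\mathbb Ee^{-sV}=e^{-s^\alpha}$. For $\alpha=1$, this means $V=1$. For $\alpha<1$, $V$ has a continuous, strictly positive density on $(0,\infty)$, which is asymptotic to a multiple of $x^{-1-\alpha}$ at infinity [6, 13].

Define $\Lambda^{[\alpha]}$ as the baseline with the same threshold as $\Lambda$ such that
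$$
\Lambda^{[\alpha]}(U)\overset d=V\Lambda(U)^{1/\alpha},
\quad\text{equivalently}\quad
Q^{[\alpha]}(x)=\mathbb E\,Q\big((x/V)^\alpha\big).\tag{3}
$$
Conditioning on $U$ in (2) gives
$$
L^{[\alpha]}(s)=L(s^\alpha).\tag{4}
$$

### A toy example

Let group 2 have slope 1, and let $T_2$ be uniform on $[0,1]$ at $y=0$. Then $Q_2(x)=1-e^{-x}$. Give group 1 slope 2 and baseline $\Lambda_2^{[1/2]}$. For $\alpha=1/2$ we have $V\overset d=1/(2N^2)$ with $N$ standard normal, so
$$
Q_1(x)=1-e^x\operatorname{erfc}(\sqrt x).
$$
Both groups have threshold 1 and mean $1/(1+e^y)$ at every $y$. Yet their hazard ratios per unit of $y$ are $e^2$ and $e$. At $y=0$, their variances are $4/\pi-5/4\approx0.023$ and $1/12\approx0.083$.

There is a simple reason for the direction of this difference. If $T,T'$ are independent survival times at $y$ in a model with slope $b>0$ and survival function $S$, then
$$
\mathbb E_y|T-T'|=2\int S(1-S)\,dt=2\{M(y)-M(y+b^{-1}\log2)\}.\tag{5}
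$$
For a given mean curve, a larger slope therefore forces less dispersion.

## 3. Equality of conditional mean survival times

### Classification and ordering

The construction in the example is the only way to obtain equal means.

**Theorem 1.** *Under (1), the following are equivalent:*

*(i) $m$ has infinitely many zeros in some bounded interval;*

*(ii) $m(y)=0$ for every $y\in\mathbb R$;*

*(iii) $\alpha>0$ and $\Lambda_1=\Lambda_2^{[\alpha]}$.*

*In this case the two thresholds have a common value $\tau_0$.*

With several covariates, the theorem also tells us when the rule "choose the treatment with the larger mean" is linear.

**Corollary 1.** *(a) Suppose that $\beta_1\ne0$ and $\|\beta_2\|\le\|\beta_1\|$. Then $m_z=0$ on a set of positive Lebesgue measure if and only if $\beta_2=\alpha\beta_1$ and $\Lambda_1=\Lambda_2^{[\alpha]}$ for some $\alpha\in(0,1]$.*

*(b) Suppose that $\beta_1$ and $\beta_2$ are linearly independent. Then $\{z:m_z=0\}$ is a hyperplane if and only if, possibly after exchanging the groups, $\Lambda_1=(c\Lambda_2)^{[\alpha]}$ for some $c>0$ and $\alpha\in(0,1]$.*

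We next show that two different groups with equal means are always ordered.

**Theorem 2.** *Suppose that $m\equiv0$ and $\alpha<1$. There is a Markov kernel $K$ from $(0,\tau_0)$ to $[0,\tau_0]$, not depending on $y$, such that $K(t,\cdot)$ has mean $t$ and $K$ maps the law of $T_1$ to that of $T_2$ at every $y$. Moreover,*
$$
\mathbb E_y\,g(T_1)>\mathbb E_y\,g(T_2)
$$
*for every $y$ and every continuous, concave, non-affine function $g$ on $[0,\tau_0]$. In particular, $T_1$ has the smaller variance, and*
$$
\mathbb E_y\min(T_1,t)>\mathbb E_y\min(T_2,t)\qquad\text{for all }y\in\mathbb R,\ 0<t<\tau_0.
$$

Thus the unrestricted mean reports a tie at every covariate value, while every restricted mean with a shorter horizon favours group 1. So does expected discounted lifetime, at any positive discount rate. The better group can be read off from the slopes alone.

### What the means say about the hazard ratio

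**Theorem 3.** *Let $M$ be the mean curve of a model with baseline $\Lambda$ and slope $b>0$.*

*(a) The slopes of the Cox models with mean curve $M$ form an interval $[b_*,\infty)$, where $0<b_*\le b$. Each slope has exactly one baseline. As the slope tends to infinity, the survival time at $y$ converges in probability to $M(y)$.*

*(b) If $\int_0^{\tau_0}\Lambda(t)\,dt<\infty$, then $b_*=b$.*

*(c) The power in (b) cannot be lowered. For every $r\in(0,1)$, there are two models with different slopes, the same mean curve, and $\int_0^{\tau_0}\Lambda_i(t)^r\,dt<\infty$ for $i=1,2$.*

The condition in (b) holds under (A1). It also holds whenever the survival function is bounded below by a multiple of a power of $\tau_0-t$. For such baselines, our first question has a positive answer.

**Corollary 2.** *Suppose that each $\Lambda_i$ is integrable on $(0,\tau_{0,i})$, and that $\beta_1,\beta_2$ are not both zero. If $m_z=0$ on a set of positive Lebesgue measure, then $\beta_1=\beta_2$ and $\Lambda_1=\Lambda_2$.*

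*Remark 1.* Suppose in addition that censoring is conditionally independent, and that the groups share their cure probabilities, covariate distribution and conditional censoring distribution. The weak null hypothesis that $m_z$ vanishes on a nonempty open set then implies exchangeability. Permutation tests are consequently exact in finite samples for this hypothesis.

### Finitely many covariate values and approximate equality

In applications, $m_z$ is examined at finitely many points. Corollary 2 then fails, even under (A1).

**Proposition 1.** *Fix slopes $b_1>b_2>0$, a baseline $\Lambda_2$ and finitely many values of $y$. There is a baseline $\Lambda_1$ satisfying (A1), with the same threshold as $\Lambda_2$, such that $m$ vanishes at all these values.*

The classification itself persists in approximate form. For $0<\alpha\le1$, let $\tilde T$ follow the model with slope $b_1$ and baseline $\Lambda_2^{[\alpha]}$. Denote its survival function by $\tilde S$, and put
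$$
d(y)=\int_0^\infty|S_{u,1}(t\mid y)-\tilde S(t\mid y)|\,dt,\qquad \tau=\max(\tau_{0,1},\tau_{0,2}).
$$

**Theorem 4.** *Let $0<\alpha\le1$, and let $I$ be a compact interval of positive length. There is a constant $C$, depending only on $b_1$ and $I$, with the following properties.*

*(a) If $m$ vanishes at $k\ge1$ distinct points of $I$, then $\sup_I d\le C\tau k^{-1/2}$.*

*(b) If $\sup_I|m|\le\delta\tau$ with $0<\delta\le1/2$, then $\sup_I d\le C\tau\{\log(1/\delta)\}^{-1/2}$.*

*(c) Both orders are sharp. Fix any $\Lambda_2$ if $\alpha<1$, and take $Q_2(x)=\tau_{0,2}\,x/(1+x)$ if $\alpha=1$. There is $c>0$ such that, for every $k\ge1$ and any $k$ distinct points of $I$, some $\Lambda_1$ with threshold $\tau_{0,2}$ makes $m$ vanish at these points and has $\inf_I d\ge ck^{-1/2}$. Likewise, for every $\delta\in(0,1/2]$, some $\Lambda_1$ with that threshold has $\sup_I|m|\le\delta\tau$ and $\inf_I d\ge c\{\log(1/\delta)\}^{-1/2}$.*

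*Remark 2.* The restricted means of $T_1$ and $\tilde T$ differ by at most $d(y)$. Fix group 2, a ratio $\alpha\in(0,1)$, a point $y\in I$ and a horizon in $(0,\tau_{0,2})$. By Theorem 2, $\tilde T$ has a strictly larger restricted mean than $T_2$. The same therefore holds for $T_1$ as soon as $k$ is large enough or $\delta$ is small enough. By Proposition 1, this situation also occurs when both groups satisfy (A1).

## 4. Other summary measures

Given equal mean curves, Theorem 2 shows that equality of one variance, at one covariate value, forces the models to coincide. If a second summary is compared on an interval, concavity is not needed.

**Theorem 5.** *Suppose that $m\equiv0$. Let $g$ be any continuous, non-affine function on $[0,\tau_0]$. If $\mathbb E_y\,g(T_1)=\mathbb E_y\,g(T_2)$ for infinitely many $y$ in a bounded interval, then $b_1=b_2$ and $\Lambda_1=\Lambda_2$.*

One might instead replace the mean by another measure of location. Call a probability measure $\nu$ on $(0,1)$ a *weighting* if it has a bounded density, possibly zero, near 0 and near 1. Define
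$$
\theta_{\nu,i}(y)=\int F_{u,i}^{-1}(p\mid y)\,\nu(dp),
$$
where $F_{u,i}^{-1}$ is the right-continuous quantile function of $T_i$. Examples are the mean, any quantile, and trimmed or Winsorized means.

**Theorem 6.** *(a) For every weighting $\nu$, every threshold and all slopes $b_1>b_2>0$, there are continuous, strictly increasing baselines with that threshold such that $\theta_{\nu,1}=\theta_{\nu,2}$ on $\mathbb R$.*

*(b) Let $\nu\ne\nu'$ be two weightings. Under (1), if $\theta_{\nu,1}=\theta_{\nu,2}$ and $\theta_{\nu',1}=\theta_{\nu',2}$ on $\mathbb R$, then $b_1=b_2$ and $\Lambda_1=\Lambda_2$.*

*Remark 3.* Part (b) needs the finite cure threshold. The Weibull models with slope ratio $\alpha\in(0,1)$ and
$$
Q_2(x)=x^\kappa,\qquad Q_1(x)=x^{\alpha\kappa}\,\Gamma(1+\kappa)/\Gamma(1+\alpha\kappa)
$$
have the same mean curve. They also have the same median curve when $x\mapsto\Gamma(1+x)/(\log2)^x$ takes equal values at $\kappa$ and $\alpha\kappa$. Such values exist, because this function first decreases and then increases.

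Finally, consider a utility that combines cure and survival, as in the discussion of [4, Part I]. Let the cure probabilities satisfy $1-p_i(z)=\phi(\gamma_{i0}+\gamma_i^Tz)$, with $\phi$ the logistic function. For $w>\max(\tau_{0,1},\tau_{0,2})$, put
$$
R_i(z)=w\,p_i(z)+\{1-p_i(z)\}MST_{u,i,z}.
$$
This is also the restricted mean of the whole population at horizon $w$.

**Proposition 2.** *Suppose that $\gamma_1$ and $\beta_1$ are linearly independent. Then $R_1=R_2$ on a set of positive Lebesgue measure if and only if $p_1(z)=p_2(z)$ and $m_z=0$ for all $z$.*

Under this assumption, Corollary 1(a) therefore also describes all pairs of treatments between which the utility is indifferent throughout a region.

## 5. Discussion

When the conditional mean survival times of the uncured agree and vary along a segment, only one number is left undetermined: the ratio of the two slopes. If it equals one, the uncured have the same survival on that segment. Otherwise the group with the steeper slope is better for every restricted mean below the threshold. This suggests reporting a comparison of the Cox coefficients alongside the differences $m_z$.

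Our statements concern population quantities, and we have not developed sampling theory. The logarithmic rate in Theorem 4 warns against reading similar estimated mean curves as evidence of similar survival curves, even when the slopes agree. Identity (5) is much more stable, since it uses the mean curve at only two points. As in [4], a comparison of uncured sub-populations need not have a causal interpretation.

## Appendix A. Proofs

**Lemma 1.** *For $0<\alpha<1$, the measure $dQ^{[\alpha]}$ has a density that is positive on $(0,\infty)$ and at least $cx^{-2}$ on $[1,\infty)$, for some $c>0$.*

*Proof.* Let $f$ be the density of $V$, and let $Y=\Lambda(U)^{1/\alpha}$. By (3), the density is $\tau_0\mathbb E\{f(x/Y)/Y\}>0$. Restrict the expectation to an event $\{1/n\le Y\le n\}$ of positive probability, and use $f(v)\ge c'v^{-1-\alpha}$ for $v\ge1/n$. ∎

*Proof of Theorem 1.* By (2), $L_i$ is analytic in the right half-plane. On $(0,\infty)$ it decreases strictly from $\tau_{0,i}$ to 0. Hence $m$ is real analytic, and (i) is equivalent to (ii).

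With $s=e^{b_1y}$, (ii) states that $L_1(s)=L_2(s^\alpha)$ for all $s>0$. Strict monotonicity forces $\alpha>0$. By (4) and uniqueness of Laplace transforms, the identity is then equivalent to $dQ_1=dQ_2^{[\alpha]}$. The total masses of these measures are the two thresholds. ∎

*Proof of Corollary 1.* (a) Sufficiency follows from (4). Conversely, $m_z$ is real analytic on $\mathbb R^q$, so it vanishes everywhere if it vanishes on a set of positive measure. If $\beta_1^Tv=0$, both means are then constant along the line $yv$, so $\beta_2^Tv=0$. Thus $\beta_2=\alpha\beta_1$ with $|\alpha|\le1$. Apply Theorem 1 to the line $y\beta_1$.

(b) Suppose that the zero set is a hyperplane. By linear independence, it contains a line on which the slopes are not both zero. After relabelling, Theorem 1 gives $L_1(c_1s)=L_2(c_2s^\alpha)$, with $c_i=e^{\beta_i^Tz_0}$. Hence $L_1(s)=L_2(cs^\alpha)$ for some $c>0$, which means $\Lambda_1=(c\Lambda_2)^{[\alpha]}$. Conversely, under this identity, $m_z=0$ exactly when $(\beta_2-\alpha\beta_1)^Tz=\log c$. ∎

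*Proof of Theorem 2.* By Theorem 1 and Lemma 1, $Q_1$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,\tau_0)$, with inverse $\Lambda_1$. Let $K(t,\cdot)$ be the law of
$$
Q_2\big((\Lambda_1(t)/V)^\alpha\big).\tag{6}
$$
By (3), its mean is $Q_1(\Lambda_1(t))=t$.

Put $s=e^{b_1y}$ and insert $T_1=Q_1(\xi/s)$ into (6). The result is $Q_2((\xi/V)^\alpha/s^\alpha)$. Now $s^\alpha=e^{b_2y}$, and
$$
\mathbb P\{(\xi/V)^\alpha>x\}=\mathbb E\,e^{-x^{1/\alpha}V}=e^{-x}.
$$
So the result has the law of $T_2$ at $y$.

Since $V$ has full support on $(0,\infty)$, the support of $K(t,\cdot)$ contains both 0 and $\tau_0$. Jensen's inequality gives $Kg(t)\le g(t)$. Equality would force $g$ to agree with a supporting line at $t$ on this support, and so at both endpoints. By concavity, $g$ would be affine. Hence $Kg<g$ on $(0,\tau_0)$. Integrate over $T_1$. The special cases are $g(x)=-x^2$ and $g(x)=\min(x,t)$. ∎

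*Proof of Theorem 3.* (a) Call a slope admissible if some baseline gives it the mean curve $M$. Since $M$ is strictly decreasing, admissible slopes are positive. By Theorem 1, the baseline is unique and has threshold $\tau_0$, and every number larger than an admissible slope is admissible.

Let $b'$ be admissible, with baseline $\tilde\Lambda$, and put $s=e^{b'y}$. Then
$$
|M'(y)|=b'\int_0^{\tau_0}s\tilde\Lambda e^{-s\tilde\Lambda}\,dt\le b'\tau_0/e.
$$
So the infimum $b_*$ of the admissible slopes is positive.

Take admissible $b_n\to b_*$. The functions $s\mapsto M(b_n^{-1}\log s)/\tau_0$ are Laplace transforms of probability measures. They converge pointwise to $M(b_*^{-1}\log s)/\tau_0$, which tends to 1 as $s\downarrow0$ and to 0 as $s\to\infty$. By the continuity theorem [6, XIII.1], the limit is the transform of a probability measure on $(0,\infty)$. Thus $b_*$ is admissible.

Finally, $\mathbb E_y|T-M(y)|\le\mathbb E_y|T-T'|$, and by (5) this tends to zero as the slope grows.

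(b) If a smaller slope were admissible, then $L(s)=\tilde L(s^\alpha)$ for some baseline $\tilde\Lambda$ and some $\alpha\in(0,1)$. By monotone convergence,
$$
\int_0^{\tau_0}\Lambda\,dt=\lim_{s\downarrow0}\frac{\tau_0-L(s)}s
=\lim_{s\downarrow0}s^{\alpha-1}\,\frac{\tau_0-\tilde L(s^\alpha)}{s^\alpha}=\infty,
$$
because the last fraction tends to $\int_0^{\tau_0}\tilde\Lambda\,dt\in(0,\infty]$.

(c) Take $\Lambda_2$ bounded on $(0,\tau_0)$, $\alpha\in(r,1)$ and $\Lambda_1=\Lambda_2^{[\alpha]}$. Then $\mathbb EV^r<\infty$, and (3) gives $\mathbb E\Lambda_1(U)^r<\infty$. ∎

*Proof of Corollary 2.* Label the groups so that $\|\beta_1\|\ge\|\beta_2\|$, and apply Corollary 1(a). Theorem 3(b), applied to group 1, excludes $\alpha<1$. ∎

*Proof of Proposition 1.* Let $s_j=e^{b_1y_j}$, $j=1,\dots,k$, correspond to the distinct given values. Let $\mathcal C\subset\mathbb R^k$ be the convex set of vectors $(\int e^{-s_jx}\mu(dx))_j$, where $\mu$ ranges over the measures on $[0,\infty)$ of mass $\tau_{0,2}$. Let $c$ be the vector of $dQ_2^{[\alpha]}$.

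We claim that $c$ is interior to $\mathcal C$. Otherwise there is $\lambda\ne0$ with $\tau_{0,2}\sum_j\lambda_je^{-s_jx}\le\lambda^Tc$ for all $x\ge0$, and equality holds $dQ_2^{[\alpha]}$-almost everywhere. By Lemma 1 and continuity, equality holds everywhere. This contradicts the linear independence of $1,e^{-s_1x},\dots,e^{-s_kx}$.

Now consider the measures of mass $\tau_{0,2}$ whose density is continuous on $[0,\infty)$ and positive exactly on some bounded interval $[0,x_0)$. They form a convex, weakly dense class. Their vectors form a convex dense subset of $\mathcal C$, which therefore contains the interior point $c$. Let $dQ_1$ be such a measure with vector $c$. Then $\Lambda_1=Q_1^{-1}$ satisfies (A1), and $m(y_j)=0$ by (4). ∎

For Theorem 4 we need two lemmas. Write $[a,A]=\{e^{b_1y}:y\in I\}$, $\sigma=a/2$ and $\langle u\rangle=(1+u^2)^{1/2}$. In both lemmas, the constants $c,C>0$ depend only on $a$ and $A$.

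For a finite signed measure $\mu$ on $[0,\infty)$ with total variation $\|\mu\|$, put
$$
\hat\mu(\zeta)=\int e^{-\zeta x}\mu(dx),\qquad D(x)=\mu([0,x]),\qquad
\mathcal N(\mu)=\int_0^\infty|D(x)|e^{-\sigma x}dx.
$$
Then $\mathcal N(\mu)\le\|\mu\|/\sigma$, and
$$
\int_0^\infty D(x)e^{-\zeta x}dx=\hat\mu(\zeta)/\zeta,\qquad\operatorname{Re}\zeta>0.\tag{7}
$$
Given distinct $s_1,\dots,s_k\in[a,A]$, define
$$
B(\zeta)=\prod_{j=1}^k\frac{\zeta-s_j}{\zeta+s_j}.
$$
This function has modulus one on the imaginary axis.

**Lemma 2.** *If $\hat\mu(s_j)=0$ for all $j$, then $\mathcal N(\mu)\le C\|\mu\|k^{-1/2}$.*

*Proof.* The function $W=\hat\mu/B$ is analytic in the right half-plane, and bounded and continuous on its closure. Cauchy's formula, applied to $W(\zeta)(1+\zeta-\mathrm iu)^{-3}$, gives
$$
W(\sigma+\mathrm iu)=\int_{\mathbb R}W(\mathrm i(u+r))\,\kappa(r)\,dr,\qquad
\kappa(r)=\frac{(1+\sigma)^3}{2\pi(\sigma-\mathrm ir)(1+\mathrm ir)^3}.
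$$
By (7), the Fourier transform of $D(x)e^{-\sigma x}\mathbf 1_{\{x\ge0\}}$ at $u$ is therefore
$$
\int\hat\mu(\mathrm i(u+r))\,G_r(u)\,\kappa(r)\,dr,\qquad
G_r(u)=\frac{B(\sigma+\mathrm iu)}{(\sigma+\mathrm iu)\,B(\mathrm i(u+r))}.\tag{8}
$$

We bound $G_r$ and its derivative. Since
$$
|B(\sigma+\mathrm iu)|^2=\prod_j\Big(1-\frac{4\sigma s_j}{(\sigma+s_j)^2+u^2}\Big),
$$
we have $|G_r(u)|\le C\langle u\rangle^{-1}e^{-ck/\langle u\rangle^2}$. Put $\zeta_1=\sigma+\mathrm iu$ and $\zeta_2=\mathrm i(u+r)$. Then
$$
|\zeta_1^2-\zeta_2^2|\le C\langle r\rangle^2\langle u\rangle,\qquad
|\zeta_1^2-s_j^2|\ge c\langle u\rangle^2,\qquad
|\zeta_2^2-s_j^2|\ge c\langle u\rangle^2\langle r\rangle^{-2}.
$$
As $B'(\zeta)/B(\zeta)=\sum_j2s_j/(\zeta^2-s_j^2)$, it follows that
$$
|G_r'(u)/G_r(u)|\le C\langle u\rangle^{-1}+Ck\langle r\rangle^4\langle u\rangle^{-3}.
$$
For $p\in\{2,4,8\}$, the function $\langle u\rangle^{-p}e^{-2ck/\langle u\rangle^2}$ is at most $C\min(k^{-p/2},|u|^{-p})$. Its integral is thus at most $Ck^{(1-p)/2}$. Hence
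$$
\|G_r\|_2\le Ck^{-1/4},\qquad\|G_r'\|_2\le C\langle r\rangle^4k^{-3/4}.
$$

We now use the Carlson–Beurling inequality, which follows from Cauchy–Schwarz and Plancherel. It shows that $G_r$ is the Fourier transform of a function $g_r$ with
$$
\|g_r\|_1\le C(\|G_r\|_2\|G_r'\|_2)^{1/2}\le C\langle r\rangle^2k^{-1/2}.
$$
The other factor $\hat\mu(\mathrm i(u+r))$ in (8) is the Fourier transform of $e^{-\mathrm irx}\mu(dx)$, a measure of total variation $\|\mu\|$. Therefore
$$
\mathcal N(\mu)\le\|\mu\|\int\|g_r\|_1|\kappa(r)|\,dr\le C\|\mu\|k^{-1/2},
$$
because $|\kappa(r)|\le C\langle r\rangle^{-4}$. ∎

**Lemma 3.** *There is a real function $h$, supported on $[1,\infty)$, with $|h(x)|\le Cx^{-2}$, whose Laplace transform $H$ satisfies $H(0)=0$ and*
$$
|H(s)|\le|B(s)|,\qquad|H(s+\mathrm i\sqrt k)|\ge c\qquad\text{for all }s\in[a,A].
$$

*Proof.* Put $\omega=\sqrt k$ and
$$
H(\zeta)=e^{-\zeta}B(\zeta)J(\zeta),\qquad
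J(\zeta)=\frac\zeta{\zeta+1}\Big\{\frac\omega{(\zeta+1)^2+\omega^2}\Big\}^6.
$$
The product $BJ$ is a real rational function that vanishes at infinity, and its poles lie in the open left half-plane. So $H$ is the Laplace transform of a real, exponentially decaying function $h$ on $[1,\infty)$. Clearly $H(0)=0$, and $|H(s)|\le|B(s)|$ for $s>0$.

At $\zeta=\mathrm iu$, write $\ell=\langle|u|-\omega\rangle$. We have
$$
|(\zeta+1)^2+\omega^2|=\langle u-\omega\rangle\langle u+\omega\rangle\ge\omega\ell.
$$
Each linear factor $\zeta+1\pm\mathrm i\omega$ has modulus at least one. So $J$ and its first two derivatives are bounded by $C\ell^{-6}$.

Each factor of $B$ has first and second derivatives bounded by $C\langle u\rangle^{-2}$. Also $\omega\le\langle u\rangle\ell$. So $B$ and its first two derivatives are bounded by $C(1+k\langle u\rangle^{-2})^2\le C\ell^4$. Thus $|H''(\mathrm iu)|\le C\ell^{-2}$, whose integral is bounded uniformly in $k$. Fourier inversion gives $x^2|h(x)|\le C$.

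At $\zeta=s+\mathrm i\omega$, we have $|(\zeta+1)^2+\omega^2|=(s+1)|s+1+2\mathrm i\omega|\le C\omega$. Hence $|J(\zeta)|\ge c$. Moreover,
$$
|B(\zeta)|^{-2}=\prod_j\Big(1+\frac{4ss_j}{(s-s_j)^2+k}\Big)\le e^{4A^2}.
$$
Together these give $|H(\zeta)|\ge c$. ∎

*Proof of Theorem 4.* Let $\mu=dQ_1-dQ_2^{[\alpha]}$ and $s=e^{b_1y}$ with $y\in I$. Then $\|\mu\|\le2\tau$, and $\hat\mu(s)=m(y)$ by (4). The area between two survival functions equals the area between their quantile functions. Hence
$$
d(y)=s\int_0^\infty|D(x)|e^{-sx}dx\le A\,\mathcal N(\mu).\tag{9}
$$
Part (a) now follows from Lemma 2.

(b) For $k\ge1$, put $\eta=(e^{-a}-e^{-A})/k$, $v_j=e^{-A}+j\eta$ and $s_j=-\log v_j$, for $j=1,\dots,k$. Let $\sum_{l<k}c_lv^l$ be the polynomial that takes the value $\hat\mu(s_j)$ at $v_j$. Lagrange's formula gives
$$
\sum_l|c_l|\le\delta\tau\sum_{j=1}^k\frac{(2/\eta)^{k-1}}{(j-1)!\,(k-j)!}
=\delta\tau\,\frac{(4/\eta)^{k-1}}{(k-1)!}\le\delta\tau C_0^k,
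$$
where $C_0>1$ depends only on $a$ and $A$.

Let $\mu'$ put mass $c_l$ at the integer $l$. Then Lemma 2 applies to $\mu-\mu'$. Choose $k=\lceil\log(1/\delta)/(2\log C_0)\rceil$, so that $\|\mu'\|\le C_0\tau\delta^{1/2}$. We obtain
$$
\mathcal N(\mu)\le C\|\mu-\mu'\|k^{-1/2}+\|\mu'\|/\sigma\le C\tau\{\log(1/\delta)\}^{-1/2}.
$$

(c) The measure $dQ_2^{[\alpha]}$ has a density bounded below by a multiple of $x^{-2}$ on $[1,\infty)$. This is Lemma 1 if $\alpha<1$, and follows from the choice of $Q_2$ if $\alpha=1$. Take $h$ from Lemma 3 for the given points. There is $\varepsilon\in(0,\tau_{0,2}]$, independent of $k$ and of the points, such that
$$
dQ_1=dQ_2^{[\alpha]}+\varepsilon h(x)\,dx
$$
is a positive measure. Its mass is $\tau_{0,2}$, because $H(0)=0$. Then $m(y)=\varepsilon H(s)$ vanishes at the given points. By (7) and (9),
$$
d(y)\ge\frac{s\varepsilon\,|H(s+\mathrm i\sqrt k)|}{|s+\mathrm i\sqrt k|}\ge c\,k^{-1/2},\qquad y\in I.
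$$
Finally, $\sup_I|m|\le\tau\rho^k$ with $\rho=(A-a)/(A+a)\in(0,1)$. Taking $k=\lceil\log\delta/\log\rho\rceil$ proves the last assertion. ∎

*Proof of Theorem 5.* By Theorem 1, it suffices to exclude $\alpha<1$. Suppose that $\alpha<1$, and use the kernel (6). The function $Q_2$ has at most countably many jumps, and $V$ has no atoms. By dominated convergence, $Kf$ is therefore continuous on $(0,\tau_0)$ for every continuous $f$ on $[0,\tau_0]$.

By Theorem 2, with $s=e^{b_1y}$,
$$
\mathbb E_y\,g(T_2)-\mathbb E_y\,g(T_1)=s\int_0^\infty(Kg-g)(Q_1(x))\,e^{-sx}dx.
$$
The zeros of this Laplace transform accumulate in $(0,\infty)$, so it vanishes identically. By continuity, $Kg=g$ on $(0,\tau_0)$.

Make 0 and $\tau_0$ absorbing, and let $(X_n)$ be the Markov chain with kernel $K$ started at $t\in(0,\tau_0)$. Both $X_n$ and $g(X_n)$ are bounded martingales. In particular, $X_n\to X_\infty$ almost surely.

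Let $v(x)$ be the variance of $K(x,\cdot)$. It is continuous and strictly positive on $(0,\tau_0)$. Orthogonality of martingale increments gives $\sum_n\mathbb E\,v(X_n)\le\tau_0^2$, so $v(X_n)\to0$ almost surely. Hence $X_\infty\in\{0,\tau_0\}$. Since $\mathbb EX_\infty=t$,
$$
g(t)=\mathbb E\,g(X_\infty)=(1-t/\tau_0)\,g(0)+(t/\tau_0)\,g(\tau_0).
$$
Thus $g$ is affine, a contradiction. ∎

*Proof of Theorem 6.* Let $P\sim\nu$ and $\varepsilon=\log\{-\log(1-P)\}$. Let $Y_i=\log\Lambda_i(U_i)$, with $U_i$ uniform on $(0,\tau_{0,i})$. For $b_i>0$, the quantile formula of Section 2 gives
$$
\theta_{\nu,i}(y)=\mathbb E\,Q_i(e^{\varepsilon-b_iy})=\tau_{0,i}\,\mathbb P\{(\varepsilon-Y_i)/b_i\ge y\}.\tag{10}
$$

(a) Let $\varepsilon'$ be a copy of $\varepsilon$, and let $N$ be standard normal. Choose the baselines so that
$$
Y_1\overset d=b_1(N-\varepsilon'/b_2),\qquad Y_2\overset d=b_2(N-\varepsilon'/b_1).
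$$
These laws have positive densities on $\mathbb R$, so the baselines are continuous and strictly increasing. In both groups, $(\varepsilon-Y_i)/b_i$ is distributed as $\varepsilon/b_1+\varepsilon'/b_2-N$. Now apply (10).

(b) The limits as $y\to\pm\infty$ show that $b_2>0$ and that the thresholds agree. Let $\chi_\nu$ be the characteristic function of $\varepsilon$, and $\psi_i$ that of $-Y_i/b_i$. The definition of a weighting gives $\mathbb Ee^{|\varepsilon|/2}<\infty$, so $\chi_\nu$ is analytic in a strip around $\mathbb R$. By (10),
$$
\chi_\nu(u/b_1)\,\psi_1(u)=\chi_\nu(u/b_2)\,\psi_2(u),\tag{11}
$$
and the same holds for $\nu'$.

All factors are nonzero near the origin. Dividing the two identities shows that $r=\chi_\nu/\chi_{\nu'}$ satisfies $r(u)=r(\alpha u)$ for small $u$. If $\alpha<1$, iteration gives $r(u)=r(0)=1$ near the origin. By analyticity $\chi_\nu=\chi_{\nu'}$, which contradicts $\nu\ne\nu'$.

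Hence $b_1=b_2$. The zeros of $\chi_\nu$ are isolated, so (11) and continuity give $\psi_1=\psi_2$. Thus $\Lambda_1=\Lambda_2$. ∎

*Proof of Proposition 2.* Sufficiency is clear. Conversely, by analyticity, the identity
$$
\phi(\gamma_{10}+\gamma_1^Tz)\,(w-MST_{u,1,z})=\phi(\gamma_{20}+\gamma_2^Tz)\,(w-MST_{u,2,z})\tag{12}
$$
holds for all $z$. The factors $w-MST_{u,i,z}$ are bounded away from zero and infinity. As $y\to\infty$,
$$
y^{-1}\log\phi(\gamma_{i0}+y\gamma_i^Tv)\to\min(\gamma_i^Tv,0).
$$
Applying this to $v$ and $-v$, for every $v$, gives $\gamma_1=\gamma_2$.

Now choose $v$ with $\gamma_1^Tv=0<\beta_1^Tv$. Along $z=yv$, the left side of (12) is strictly increasing, so $\beta_2^Tv>0$. Both means then tend to zero as $y\to\infty$, and (12) gives $\gamma_{10}=\gamma_{20}$. Hence $p_1=p_2$, and (12) yields $m_z=0$ for all $z$. ∎
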